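# On the Sample Complexity of Noise-Tolerant Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the general lower bound of Aslam and Decatur for PAC learning with classification noise can be improved when the learner's memory is bounded. Let $\gamma=1-2\eta$, where the noise rate $\eta$ is at least a positive constant, and let $\varepsilon\le 1/40$. For every class of VC-dimension $d\ge2$ and every $\delta\le e^{-d}$, a one-pass learner with $S\ge d$ bits of memory requires
$$\Omega\left(\frac{\ln(1/\delta)}{\varepsilon\ln^2K}\left(K+\frac{\sqrt K}{\gamma^2}\right)\right)\text{ examples, where } K=2+\frac dS\ln\frac{\ln(1/\delta)}{d}.$$
Thus, when $\ln(1/\delta)/d$ is large, the Aslam–Decatur sample size can be reached only with $\Omega\big(d\log(\ln(1/\delta)/d)\big)$ bits. For fixed $\varepsilon$ and $\eta$, this many bits suffice for the symmetric Boolean functions. We also show that neither exponent of $K$ can be increased. Above a stated minimum amount of memory, symmetric functions can be learned within a factor $O(\ln^2K)$ of the lower bound, both when $\eta$ is fixed and when $\gamma^2\le1/K$.

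**Keywords:** Computational Learning Theory, Classification Noise, Memory–Sample Tradeoffs, Streaming Algorithms

## 1 Introduction

In this paper, we study how much memory a noise-tolerant learner needs in order to use its examples efficiently. We work in the classification noise model of Angluin and Laird [1], where each label is flipped independently with probability $\eta<1/2$. The learner must reach error $\varepsilon$ with probability $1-\delta$. We write $\gamma=1-2\eta$.

Aslam and Decatur [2] proved that $\Omega(\ln(1/\delta)/(\varepsilon\gamma^2))$ examples are necessary. With a theorem of Simon [13], this gives $\Omega((d+\ln(1/\delta))/(\varepsilon\gamma^2))$ for every class of VC-dimension $d\ge2$. They then asked whether restricting the learner could yield a better general bound. For polynomial time and for proper hypotheses it cannot, because a majority vote at each Hamming weight learns the symmetric functions from that many examples.

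That algorithm keeps one counter per weight, and the counters grow as $\delta$ shrinks. Without noise, one bit per weight suffices for every $\delta$. We show that with noise the growth is unavoidable, for every class. If only a $1/K$ fraction of the counters fit in memory, then, up to a factor $\ln^2K$, the sample size is at least of order
$$\frac{\ln(1/\delta)}{\varepsilon}\left(K+\frac{\sqrt K}{\gamma^2}\right).$$
This holds for $\varepsilon\le1/40$, $\delta\le e^{-d}$, at least $d$ bits of memory, and $\eta$ bounded away from zero.

Inference with finite memory goes back to Hellman and Cover [9]. Raz [12] proved strong memory–sample tradeoffs for parities, and Garg *et al.* [8] strengthened them in the presence of noise. These results need classes with extractor-like structure, so they are not general bounds in terms of $d$.

The closest work concerns the coin problem. Braverman, Garg and Woodruff [4] showed that computing the majority of $n$ random bits takes $\Omega(\log n)$ bits, and that this cost adds over several streams; see also [3, 5]. Wu, Wang and Deng [18] bound the Fisher information about a Gaussian mean that a finite memory can retain. These results concern constant error probability or expected risk, and they do not detect a cost that grows with $1/\delta$. Indeed, for fixed $\varepsilon$ and $\eta$, symmetric functions can be learned to confidence $1-e^{-d}$ with $O(d)$ bits and $O(d)$ examples.

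A cost of $\log\log(1/\delta)$ bits is known for a single approximate counter (Nelson and Yu [11]). Wang [17] proved a lower bound for many deterministic counters, each of which must be accurate on every stream. A learner has a much easier task. It needs only signs, it may get a constant fraction of them wrong, and its stream comes from a target function.

Our main tool is a coupling lemma. For any machine with small memory and a Gaussian vector $G$, we construct a stream that is close to $G$ on average but leaves the machine in a state independent of $G$. As in [4], we add up the information that one memory state holds about many time scales. The new step is to remove this information, one scale at a time, by optimal transport.

Finally, we give two learners for symmetric functions, each requiring a minimum amount of memory stated in Section 4. The first counts a $1/K$ fraction of the weights at a time. It shows that the term $K$ is nearly optimal for fixed $\eta$. One might expect its sample size, of order $K\ln(1/\delta)/(\varepsilon\gamma^2)$, to be optimal for all $\eta$. The second learner shows that it is not: when $\gamma^2\le1/K$, the factor $K$ drops to $\sqrt K$.

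## 2 Definitions

We take labels in $\{-1,1\}$. The oracle $EX^\eta(f,D)$ draws an instance $z$ from $D$ and labels it $f(z)$ with probability $1-\eta$ and $-f(z)$ otherwise. The error of a possibly randomized hypothesis $h$ is $\Pr_{z\sim D}[h(z)\ne f(z)]$.

An *$S$-bit learner with sample size $m$* reads $m$ examples once, in order. After each example it retains one of at most $2^S$ states. Its next state is an arbitrary function of the current state, the current example, the time, and a random string. Its hypothesis is an arbitrary function of the final state and the random string. We do not charge for the clock, the random string, or computation, and the learner knows $\varepsilon$, $\delta$ and $\eta$. It *learns* $\mathcal F$ if, for all $f\in\mathcal F$ and all $D$, its error exceeds $\varepsilon$ with probability at most $\delta$.

Throughout the paper we assume
$$d=\mathrm{VC}(\mathcal F)\ge2,\qquad \varepsilon\le 1/40,\qquad \delta\le e^{-d},\qquad S\ge d, \tag{1}$$
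and we write
$$\lambda=\ln(1/\delta),\qquad A=\lambda/d,\qquad K=2+\frac{d\ln A}{S}.$$
Since $\lambda\ge d$, the combined bound of [2] is $\Omega(\lambda/(\varepsilon\gamma^2))$ in this range.

For distributions on a finite set, let $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. Information is measured in nats, and $\|\cdot\|$ is the Euclidean norm. We use Talagrand's transportation inequality [14]: for any distribution $\mu$ on $\mathbb R^k$, the coupling of $g\sim\mu$ and $g^*\sim N(0,\sigma^2I)$ that minimizes $\mathbb E\|g-g^*\|^2$ satisfies
$$\mathbb E\|g-g^*\|^2\le2\sigma^2\,\mathrm{KL}\big(\mu\,\|\,N(0,\sigma^2I)\big). \tag{2}$$
Such optimal couplings can be chosen measurably in $\mu$ [16, Corollary 5.22].

## 3 The General Lower Bound with Bounded Memory

This section establishes the following theorem.

**Theorem 1** *For every $\eta_0>0$ there are $c,K_0>0$ with the following property. Assume (1), $\eta_0\le\eta<1/2$ and $K\ge K_0$. Then the sample size of every $S$-bit learner for $\mathcal F$ satisfies*
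$$\text{(a)}\quad m\ge\frac{c\lambda}{\varepsilon}\cdot\frac{K}{\ln^2K}\qquad\text{and}\qquad\text{(b)}\quad m\ge\frac{c\lambda}{\varepsilon\gamma^2}\cdot\frac{\sqrt K}{\ln^{3/2}K}.$$

**Proof:** Let $k=d-1$ and $p=20\varepsilon\le1/2$, and let $z_0,\dots,z_k$ be shattered by $\mathcal F$. We index learning problems by $x=(x^1,\dots,x^J)\in(\mathbb R^k)^J$. Each index determines signs $\theta_i(x)$ and amplitudes $a_i(x)$ for $1\le i\le k$:

- For part (a), $J=1$, $\theta_i(x)=\operatorname{sign}x_i$, and $a_i(x)$ is the point of $[K^{-1/2},1]$ nearest to $|x_i|$.
- For part (b), $J=\lceil\log_2K\rceil$, $\theta_i(x)=\operatorname{sign}\sum_r2^{-r}x^r_i$, and $a_i(x)=1$.

The target $f_x$ labels $z_0$ by $1$ and $z_i$ by $\theta_i(x)$. The distribution $D_x$ gives mass $p\,a_i(x)^2/k$ to $z_i$ and the remaining mass to $z_0$. Let $Q_x$ be the distribution of one example from $EX^\eta(f_x,D_x)$.

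Let $G$ be a standard Gaussian index. Then $\theta_i(G)$ is a fair sign independent of $a_i(G)$, and $\mathbb E\,a_i(G)^2\ge\Pr[|N(0,1)|\ge1]\ge0.3$. For a fixed hypothesis $h$, the error incurred on $z_1,\dots,z_k$ therefore lies in $[0,p]$ and has mean at least $0.15p$. As $\varepsilon=0.05p$,
$$\Pr_G\big[h\text{ has error greater than }\varepsilon\text{ for }(f_G,D_G)\big]\ge1/10. \tag{3}$$
By averaging, we fix the learner's random string so that its failure probability $F(x)$ under $Q_x$ satisfies $\mathbb E\,F(G)\le\delta$.

We next turn the learner into a deterministic machine that reads indices. Let $N=\lfloor\sqrt A\rfloor$ and $b=\lceil m/N\rceil$. Give the learner $N$ batches of $b$ examples, of which it ignores any surplus. On reading $x$ at step $t$ in state $s$, the machine moves to the learner's most likely state after batch $t$, when that batch starts in $s$ and is drawn from $Q_x$. Ties are broken in a fixed order. The chosen transition has probability at least $2^{-S}$ under $Q_x$.

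Lemma 1 provides an input close to $G$ on which this machine ends up knowing nothing about $G$. Lemma 2 shows that the learner follows the same states with substantial probability under $Q_G$.

**Lemma 1** *Let $k,J,L\ge1$, $R\ge2$ and $N\ge R^{2JL+2}$ be integers. Consider a deterministic machine with at most $2^S$ states and measurable, time-dependent transitions, which reads $N$ elements of $(\mathbb R^k)^J$. There is a joint distribution of a standard Gaussian $G=(G^1,\dots,G^J)$ and an input $X_1,\dots,X_N$ such that:*

1. *the final state on this input is independent of $G$;*
2. *each $X_t$ is standard Gaussian;*
3. *for each $r<J$, $(G^{r+1},\dots,G^J)$ is independent of the collection of all $G^q$ and $X_t^q$ with $q\le r$;*
4. $\displaystyle\frac1{Nk}\sum_{t=1}^N\sum_{r=1}^J\mathbb E\|X_t^r-G^r\|^2\le\Delta$*, where* $\displaystyle\Delta=\frac{6S}{kL}+\frac{18J}{R}$.

**Proof:** *Step 1: a random tree of blocks.* We build nested partitions of $\{1,\dots,N\}$ into intervals, called blocks, at depths $j=0,\dots,JL$. Depth $0$ has a single block. Blocks at different depths count as distinct even if they are equal as sets. Let $\ell_j=R^{2(JL+1-j)}$.

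The partitions are generated from left to right. At time $t$, suppose the current block at depth $j\ge1$ has $a$ elements, including $t$.

- If $\ell_j\le a<R\ell_j$, an independent coin closes the block with probability $2/a$. A block closed by its own coin is called *regular*.
- If $a=R\ell_j$, the block is closed.
- Whenever a block is closed, so are all deeper current blocks. The block at depth $0$ is closed at time $N$.

A block at depth $j\ge1$ has length at most $R\ell_j$. It has length at least $\ell_j$ unless it is the last child of its parent. Hence the number $n_j$ of blocks at depth $j$ satisfies $n_j\le N/\ell_j+n_{j-1}$. Since $n_0=1\le N/\ell_0$, we get $n_j\le2N/\ell_j$.

An irregular block either is a last child or has length $R\ell_j$. A newly opened block reaches that length with conditional probability at most $\prod_{a=\ell_j}^{R\ell_j-1}(1-2/a)\le R^{-2}$. Therefore
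$$\mathbb E[\text{number of irregular blocks at depth }j]\le\frac{2N}{\ell_{j-1}}+\frac{2N}{R^2\ell_j}=\frac{4N}{R^2\ell_j}. \tag{4}$$
From now on, "block" means a block of positive depth. We call the depths $(r-1)L+1,\dots,rL$ *stage $r$*.

*Step 2: a reference experiment.* Fix the tree. Give each block $B$ an independent vector $g_B\sim N(0,I/L)$, and run the machine on
$$x_t^r=\sum_{B\ni t,\ B\text{ in stage }r}g_B. \tag{5}$$
Let $M_t$ be the state after step $t$. Let $u_B$ be the list of vectors of the proper ancestors of $B$, and let $s_B$ and $s'_B$ be the states just before and just after $B$. We call $\kappa_B=(u_B,s_B,s'_B)$ the *context* of $B$.

Contexts have a Markov property. Condition on $s'_B$ and on all vectors outside the subtree rooted at $B$. These determine $\kappa_B$ and the contexts of all ancestors of $B$. The vectors in the subtree then have their prior law, conditioned on leading from $s_B$ to $s'_B$ given $u_B$. This law depends only on $\kappa_B$.

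For $t\in B$, put $I_B(t)=I(g_B;M_t\mid u_B,s_B)$. List the blocks in preorder, with children from left to right. The vectors preceding $g_B$ determine $(u_B,s_B)$, and they influence $(g_B,M_t)$ only through this pair. So $I_B(t)$ is also the information between $g_B$ and $M_t$ given all preceding vectors. The chain rule yields
$$\sum_{B\ni t}I_B(t)\le S\ln2\qquad\text{for every }t.$$
Let $I_B$ be the value of $I_B(t)$ at the last time in $B$. Since $g_B$ is independent of $(u_B,s_B)$, we have $I_B=I(g_B;\kappa_B)$.

Now average over the tree. The numbers $I_B(t)$ for the blocks current at time $t$ depend only on coins tossed before time $t$. A current block with $a$ elements is closed by its own coin with probability at most $2/a$, and then it contributes $aI_B(t)$ to the sum below. Hence
$$\mathbb E\sum_{B\text{ regular}}|B|\,I_B\le2NS\ln2. \tag{6}$$
This is why the block lengths are random: the machine cannot save its memory for the moments at which blocks end.

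*Step 3: the coupling.* Given the tree, we generate contexts and vectors again, this time from the top down. First draw the contexts at depth $1$ from their joint reference law. Then, for $j=1,\dots,JL$:

- Draw one fresh vector $g_j^*\sim N(0,I/L)$.
- For every block $B$ at depth $j$, take the optimal coupling of $N(0,I/L)$ with the reference law of $g_B$ given $\kappa_B$. Draw $g_B$ from this coupling, conditionally on its first coordinate being $g_j^*$.
- If $j<JL$, draw the contexts of the children of each such $B$ from their joint reference law given $(\kappa_B,g_B)$, using fresh randomness.

Define $X_t$ by (5), and let $G^r$ be the sum of the $g_j^*$ in stage $r$.

The vectors at one depth are now strongly dependent. However, $g_j^*$ is independent of everything drawn before it. Given that history, each single $g_B$ at depth $j$ has its reference law given $\kappa_B$. By induction, for each $B$, the tuple consisting of $\kappa_B$, $g_B$ and the contexts of its children has its reference law. Applied to the deepest blocks, this gives property 2.

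It also follows that, almost surely, the states in the contexts of the children of $B$ link up from $s_B$ to $s_B'$, and that the input on a deepest block $B$ leads from $s_B$ to $s'_B$. So the machine, run on $X_1,\dots,X_N$, passes through all the states that we drew. Its final state was drawn before any $g_j^*$, which gives property 1. The order of the draws also gives property 3.

*Step 4: the distance.* We condition on the tree until the last calculation. For $B$ at depth $j$, let $e_B=g_B-g_j^*$. By (2), and by comparison with the independent coupling,
$$\mathbb E\|e_B\|^2\le\frac2L\min\{I_B,\,k\}. \tag{7}$$
Write $B'\prec B$ if $B'$ is a proper descendant of $B$ in the same stage. Then
$$\sum_{t,r}\|X_t^r-G^r\|^2=\sum_B|B|\,\|e_B\|^2+2\sum_B\sum_{B'\prec B}|B'|\,\langle e_B,e_{B'}\rangle .$$

Fix $B$ at depth $j$. The deeper vectors $g^*_{j'}$ have mean zero and are independent of $e_B$. So in expectation we may replace $e_{B'}$ by $g_{B'}$. By the construction and the Markov property, the law of each single $g_{B'}$ given $(\kappa_B,g_B,g_j^*)$ is its reference law given $(\kappa_B,g_B)$. By linearity, the inner sum has expectation $\mathbb E\langle e_B,Y_B\rangle$, where
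$$Y_B=\mathbb E_{\rm ref}\Big[\sum_{B'\prec B}|B'|\,g_{B'}\ \Big|\ \kappa_B,g_B\Big].$$
The pair $(\kappa_B,g_B)$ has its reference law, and in the reference experiment the $g_{B'}$ are independent. Jensen's inequality therefore gives $\mathbb E\|Y_B\|^2\le(k/L)\sum_{B'\prec B}|B'|^2$. Summing over the blocks at depth $j$,
$$\sum_{B\text{ at depth }j}\mathbb E\|Y_B\|^2\le\frac kL\sum_{i>j}NR\ell_i\le\frac{2Nk\,\ell_j}{LR}.$$
Using $2\langle e_B,Y_B\rangle\le\ell_j\|e_B\|^2+\|Y_B\|^2/\ell_j$, we obtain
$$\mathbb E\sum_{t,r}\|X_t^r-G^r\|^2\le\sum_j\sum_{B\text{ at depth }j}(|B|+\ell_j)\,\mathbb E\|e_B\|^2+\frac{2NkJ}R .$$

Finally, average over the tree. Regular blocks have $|B|+\ell_j\le2|B|$. By (6) and (7), they contribute at most $(8\ln2)NS/L\le6NS/L$. Irregular blocks have $|B|+\ell_j\le2R\ell_j$. By (4) and (7), they contribute at most $16Nk/(LR)$ at each of the $JL$ depths. This proves property 4. ■

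**Lemma 2** *Let $Q$ and $Q'$ be distributions on a finite set with $Q\le e^\Lambda Q'$ pointwise, where $\Lambda\ge1$. If an event $E$ determined by $b$ independent draws has $Q^b(E)\ge2^{-S}$, then*
$$Q'^b(E)\ge\exp\big(-\Lambda\,(2S+11\,b\,H^2(Q,Q'))\big).$$

**Proof:** Let $\beta=1/\Lambda$ and $\psi(y)=y^{1+\beta}-1-(1+\beta)(y-1)$. For $0\le y\le4$, the inequality $y^\beta\le1+\beta(y-1)$ gives $\psi(y)\le(y-1)^2\le9(\sqrt y-1)^2$. For $4<y\le e^\Lambda$, we have $\psi(y)\le ey\le11(\sqrt y-1)^2$. Hence
$$\mathbb E_{Q'}(Q/Q')^{1+\beta}=1+\mathbb E_{Q'}\psi(Q/Q')\le e^{11H^2(Q,Q')}.$$
Hölder's inequality now gives $Q^b(E)^{1+\beta}\le e^{11bH^2(Q,Q')}\,Q'^b(E)^\beta$, and the claim follows. ■

We return to the theorem. Constants denoted by $C$ may depend on $\eta_0$. Since $S\ge d$, we have $\ln A\ge K-2$, so $A$ is large when $K_0$ is large. Since $K\ge3$, we also have $S\le d\ln A$.

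Apply Lemma 1 with $R=\lceil K\rceil$ and the largest admissible $L$. For large $K_0$, we have $L\ge1$ and $L\ge\ln A/(CJ\ln K)$. Thus
$$\Delta\le CJ\,\frac{\ln K}{K}. \tag{8}$$
Any two indices satisfy $Q_x\le e^\Lambda Q_{x'}$, with $\Lambda=\ln(K/\eta_0)$ in part (a) and $\Lambda=1+\ln(1/\eta_0)$ in part (b). Put
$$\bar H=\frac1N\sum_t\mathbb E\,H^2(Q_{X_t},Q_G).$$

The hypothesis attached to the final state is independent of $G$. By (3) and two uses of Markov's inequality, the following three events occur together with probability at least $1/10-2/40>0$:

- this hypothesis has error greater than $\varepsilon$ for $(f_G,D_G)$;
- $F(G)\le40\delta$;
- $\sum_tH^2(Q_{X_t},Q_G)\le40N\bar H$.

Fix such an outcome. Under $Q_G$, the learner fails whenever it makes the same $N$ transitions as the machine. The batches are independent, so Lemma 2 gives
$$40\delta\ge\exp\big(-\Lambda(2NS+440\,bN\bar H)\big).$$
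Since $bN\le m+N$ and $\bar H\le2$,
$$\lambda\le\ln40+\Lambda N(2S+880)+440\,\Lambda m\bar H .$$
The first two terms on the right total at most $Cd\sqrt A\ln^2A$. For large $K_0$, this is less than $dA/2=\lambda/2$. Therefore
$$m\ge\frac{\lambda}{880\,\Lambda\bar H}. \tag{9}$$
It remains to bound $\bar H$.

*Part (a).* Consider two indices $x$ and $x'$. If $\theta_i(x)=\theta_i(x')$, then $z_i$ contributes at most $(p/k)(x_i-x_i')^2$ to $H^2(Q_x,Q_{x'})$. Otherwise $x_ix_i'\le0$, and it contributes at most
$$\frac pk\big(a_i(x)^2+a_i(x')^2\big)\le\frac pk\Big((x_i-x_i')^2+\frac2K\Big).$$
The two masses of $z_0$ are at least $1/2$ and differ by at most $2p\|x-x'\|/\sqrt k$. So $z_0$ contributes at most $2p^2\|x-x'\|^2/k\le p\|x-x'\|^2/k$. Hence $\bar H\le2p(\Delta+1/K)\le C\varepsilon\ln K/K$, and (9) gives (a).

*Part (b).* Here $D_x$ does not depend on $x$. Each coordinate in which the signs differ contributes $(2p/k)(1-\sqrt{1-\gamma^2})\le2p\gamma^2/k$ to $H^2$. Fix $t$ and $i$, and define
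$$\xi_r=X^r_{t,i}-G_i^r,\qquad V_r=\sum_{q\le r}2^{-q}X^q_{t,i}+\sum_{q>r}2^{-q}G^q_i .$$
Then $\theta_i(G)=\operatorname{sign}V_0$ and $\theta_i(X_t)=\operatorname{sign}V_J$, and $V_r-V_{r-1}=2^{-r}\xi_r$.

Let $1\le r<J$. By property 3, $G_i^{r+1}$ is independent of all other terms of $V_{r-1}$ and $V_r$. Given those terms, the two signs differ only if $G_i^{r+1}$ falls in a certain interval of length $2|\xi_r|$. So they differ with probability at most $\mathbb E|\xi_r|$.

The signs of $V_{J-1}$ and $V_J$ differ only if $|\xi_J|>1$ or $|V_J|\le2^{-J}$. By property 2, $V_J$ is normal with standard deviation at least $1/2$. So these signs differ with probability at most $\mathbb E|\xi_J|+2^{1-J}$.

Sum over $r$ and average over $t$ and $i$. The Cauchy–Schwarz inequality, property 4 and (8) give
$$\bar H\le2p\gamma^2\big(\sqrt{J\Delta}+2^{1-J}\big)\le C\varepsilon\gamma^2\,\frac{\ln^{3/2}K}{\sqrt K}.$$
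Now (9) gives (b). □

### 3.1 The Combined Bound and the Memory Threshold

For bounded $K$ we use the theorem of Aslam and Decatur. They state it for $\eta\ge29/60$, so we include a standard short argument for other rates.

**Theorem 2** (after [2]) *Under (1), every learner for $\mathcal F$ has $m\ge\eta\ln(1/(4\delta))/(3\varepsilon\gamma^2)$.*

**Proof:** Put mass $3\varepsilon$ on $z_1$ and the rest on $z_0$. Take two targets that agree on $z_0$ and differ on $z_1$. No hypothesis has error at most $\varepsilon$ for both. The divergence between their example distributions is $3\varepsilon\gamma\ln\frac{1-\eta}\eta\le3\varepsilon\gamma^2/\eta$. By the Bretagnolle–Huber inequality [15, Lemma 2.6], the two failure probabilities sum to at least $\frac12\exp(-3m\varepsilon\gamma^2/\eta)$. □

Theorem 1 for $K\ge K_0$ and Theorem 2 for $K<K_0$ together give our main result.

**Theorem 3** *For every $\eta_0>0$ there is $c>0$ such that, under (1) and for $\eta_0\le\eta<1/2$, every $S$-bit learner for $\mathcal F$ has*
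$$m\ge\frac{c\ln(1/\delta)}{\varepsilon\ln^2K}\left(K+\frac{\sqrt K}{(1-2\eta)^2}\right).$$

Suppose a learner uses only $O(\lambda/(\varepsilon\gamma^2))$ examples. Then Theorem 3 forces $K=O(1)$. A learner with fewer than $d$ bits is also a $d$-bit learner. So, once $A$ is large enough, every learner with this sample size has
$$S=\Omega\left(d\ln\frac{\ln(1/\delta)}d\right).$$
This holds for every class with $d\ge2$, whatever the running time and the form of the hypotheses.

## 4 Near-Optimality of the Lower Bound

As in [2], we test the lower bound on the symmetric functions over $\{0,1\}^n$. We identify an instance with its Hamming weight, so the class consists of all functions on $d=n+1$ points. Both learners below are deterministic and output symmetric functions. Storing the clock would cost each of them $O(\log m)$ further bits.

We use two simple facts. First, an integer vector with $r$ entries and $\ell_1$-norm at most $M$ takes at most $2^r\binom{M+r}r$ values. It therefore fits in $O(r\ln(2+M/r))$ bits.

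Second, suppose that we take the majority label at each point over $b$ examples, with ties broken arbitrarily. Then for any set $W$ of points,
$$\Pr[\text{all majorities in }W\text{ are wrong}]\le\big(1-D(W)(1-\sqrt{1-\gamma^2})\big)^b\le e^{-b\gamma^2D(W)/2}. \tag{10}$$
Indeed, on this event $W$ receives at least as many flipped labels as correct ones, and (10) is the Chernoff bound for that event.

Our first learner applies the minimum-disagreement rule of [2, 10] to a few points at a time.

**Theorem 4** *There is an absolute constant $C$ such that, under (1), if $S\ge C\big(d\ln\frac1{\varepsilon\gamma}+\ln A\big)$, then the symmetric functions have an $S$-bit learner with $m=O\big(K\lambda/(\varepsilon\gamma^2)\big)$.*

**Proof:** Let $P=C_1\lceil K\rceil$ for a large integer constant $C_1$. Split the points into at most $P$ groups of size at most $\lceil d/P\rceil$. For each group in turn, read $m_0=\lceil4\lambda/(\varepsilon\gamma^2)\rceil$ examples, keep the sum of the labels at each point of the group, and record the signs.

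By (10) and independence between groups, all signs in a given set $W$ are wrong with probability at most $e^{-m_0\gamma^2D(W)/2}$. A union bound over the sets with $D(W)>\varepsilon$ bounds the failure probability by $2^de^{-2\lambda}\le\delta$.

The memory used is $d+O(\lceil d/P\rceil\ln(2+Pm_0/d))$. The part $O((d/P)\ln A)$ is at most $S/2$ for large $C_1$. The remainder is $O(d\ln\frac1{\varepsilon\gamma}+\ln A)$, which is at most $S/2$ for large $C$. □

For fixed $\eta\in(0,1/2)$, Theorems 3 and 4 agree up to a factor $O(\ln^2K)$. If $\varepsilon$ is fixed as well, then $O(d\ln(2A))$ bits suffice for the optimal sample size. This matches the threshold of Section 3.1.

Our second learner lets many points share one counter.

**Theorem 5** *There is an absolute constant $C$ such that, under (1), if $S\ge C\big(d\ln\frac K{\varepsilon\gamma}+\ln\frac d\varepsilon\cdot\ln^2(2A)\big)$, then the symmetric functions have an $S$-bit learner with*
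$$m=O\left(\frac\lambda\varepsilon\left(K^{3/2}+\frac{\sqrt K}{\gamma^2}\right)\right).$$

**Proof:** Let $P=C_1\lceil K\rceil$ as before, and let $\rho=\varepsilon/(3000\sqrt P)$. We recover signs from noisy signed sums, as in the reconstruction arguments of Dinur and Nissim [6] and Dwork, McSherry and Talwar [7]. Let $M=150P$, and fix $\alpha_1,\dots,\alpha_M\in\{\pm1\}^P$ such that
$$\frac1M\sum_q|\langle\alpha_q,v\rangle|\ge\frac{\|v\|}{16}\qquad\text{for all }v\in\{0,\pm1\}^P. \tag{11}$$
Random vectors have this property with positive probability. By the Paley–Zygmund inequality, $|\langle\alpha_q,v\rangle|\ge\|v\|/2$ with probability at least $3/16$. By Hoeffding's inequality, this holds for fewer than $M/8$ indices with probability at most $e^{-M/128}<3^{-P}$.

*Estimating the distribution.* Working through at most $P$ groups as in Theorem 4, compute the frequency $\hat D(i)$ of each point among $m_0=\lceil8\lambda/\rho\rceil$ examples. For each set $W$, $m_0\hat D(W)$ is a sum of independent indicators with mean $m_0D(W)$. By Chernoff bounds, except with probability $2^{d+1}e^{-m_0\rho/2}\le\delta/2$, every $W$ satisfies
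$$\hat D(W)\le2D(W)+\rho\qquad\text{and}\qquad D(W)\le2\hat D(W)+\rho. \tag{12}$$
Discard the points with $\hat D(i)<\varepsilon/(8d)$, and label them arbitrarily. For every other point, retain only its *weight* $w(i)$, the largest power of two not exceeding $\hat D(i)/4$. Give up if the weights sum to more than $1$, which (12) excludes.

Let $U$ be the set of retained points with $D(i)<w(i)$. Then $4w(U)\le\hat D(U)\le2w(U)+\rho$, so $w(U)\le\rho/2$. Hence every set $W$ of retained points has $w(W)\le D(W)+\rho/2$.

Partition the retained points into *cells*, each containing at most $P$ points of equal weight. At most $d/P+O(\ln(d/\varepsilon))$ cells are needed.

*Learning the labels.* Let $T=M\lceil2A/M\rceil$, which is $O(A)$ because $K\le2+\ln A$. Read $T$ batches of $b=\lceil4d/(\rho\gamma^2)\rceil$ examples, and divide the batches into $M$ equal rounds. In each batch, compute the majority label at every point.

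During round $q$, keep one counter for each cell. After each batch, add to it the inner product of $\alpha_q$ with the cell's vector of majorities, padded with zeros. At the end of the round, store the average of these inner products, rounded to the nearest integer $y_q$. Finally, label the cell by a sign vector $\hat\theta$ that minimizes $\sum_q|y_q-\langle\alpha_q,\hat\theta\rangle|$.

*Correctness.* Let $W_t$ be the set of retained points whose majority in batch $t$ is wrong. By (10) and a union bound over all sequences of sets, $\frac1T\sum_tD(W_t)\le\rho$ except with probability
$$2^{dT}e^{-b\gamma^2\rho T/2}\le e^{-dT}\le\delta/2.$$
In that case $\frac1T\sum_tw(W_t)\le3\rho/2$.

Consider a cell with true labels $\theta$ and an average of $\nu$ wrong majorities per batch. Since $\langle\alpha_q,\theta\rangle$ is an integer, rounding at most doubles the distance to it. So $\frac1M\sum_q|y_q-\langle\alpha_q,\theta\rangle|\le4\nu$. By the choice of $\hat\theta$,
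$$\frac1M\sum_q|\langle\alpha_q,\hat\theta-\theta\rangle|\le8\nu.$$
If $\hat\theta$ has $s$ wrong entries, then (11) gives $\sqrt s\le64\nu$. As $s\le P$, we have $s\le64\sqrt P\,\nu$.

Multiplying by the weights and summing over cells, the mislabelled retained points have total weight at most $96\sqrt P\rho$. Since $\hat D(i)<8w(i)$ for retained points, (12) bounds the error by
$$2\big(768\sqrt P\rho+\varepsilon/8\big)+\rho\le\varepsilon.$$

*Resources.* The sample size is at most $Pm_0+Tb$, which has the stated order. The weights and the counts within one batch take $O(d\ln\frac{P}{\varepsilon\gamma})$ bits. The frequency counts take $O(\lceil d/P\rceil\ln(PA/\varepsilon))$ bits. Each cell takes $O(\ln(PT))$ bits for its counter and $O(P\ln P)$ bits for its stored averages. As in Theorem 4, the terms $O((d/P)\ln A)$ total at most $S/2$ for large $C_1$. Since $P=O(\ln(2A))$, the assumption on $S$ bounds the rest by $S/2$. □

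When $\gamma^2\le1/K$, the sample size in Theorem 5 is $O(\sqrt K\,\lambda/(\varepsilon\gamma^2))$. This is within a factor $O(\ln^{3/2}K)$ of Theorem 1(b). The memory assumptions of Theorems 4 and 5 allow $K\to\infty$. For example, fix $\varepsilon$, take $S\approx d\sqrt{\ln A}$ and $d\ge\ln^3A$, and let $\gamma$ be either fixed or equal to $K^{-1/2}$. Hence neither exponent of $K$ in Theorem 3 can be increased in a bound that holds for all classes.

We have not determined the logarithmic factors in $K$, the exact tradeoff for $K^{-1/2}\ll\gamma\ll1$, or the tradeoff below the memory assumed in Theorems 4 and 5.
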